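\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bern}{Bern}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hpi}{\hat\pi}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\Lmle}{\cL_{\mathsf{PMLE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the $O(1/n)$ Guarantees\\ for Alignment as Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
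\maketitle

\begin{abstract}
Aligning a language model can be cast as estimating a target distribution from pairwise preferences.
In this setting, Yun et al.\ showed that preference maximum likelihood, preference distillation and reverse KL minimization each have forward KL error $O(1/n)$.
However, their argument needs two-sided estimates of partition functions and a further generalization analysis for each method that uses a reward model.
We give a short, self-contained proof of all three guarantees.
It consists of one deterministic inequality, proved in two displays, and Markov's inequality with a union bound.
The partition functions drop out by sign, the distillation bound becomes an immediate corollary of the likelihood bound, and the reverse KL bound only requires counting the prompts on which two policies differ.
The hidden constant also improves from order $e^{8R+4\gamma R}$ to $16e^{2R+4\gamma R}$, where $R$ bounds the centered log-probabilities and $\gamma$ is the exponent of the preference model.
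\end{abstract}

\section{Introduction}\label{sec:intro}

Language models (LMs) are commonly aligned using human comparisons of their responses, either through a learned reward~\cite{christiano} or directly~\cite{rafailov}.
Yun et al.~\cite{yun} put both approaches on one statistical footing.
They assume that the comparisons follow a Bradley--Terry model~\cite{bt} whose scores are powers of the probabilities of a target LM $\pi^*$, and they derive three estimators of $\pi^*$ from this model.
Their main result, stated as Theorems 4, 6 and 7 of \cite{yun}, is that each estimator $\hpi$ satisfies
\[
\EE_x\big[\KL(\pi^*(x)\Vert\hpi(x))\big]=O(1/n)
\]
with high probability after $n$ comparisons.

However, the proof is indirect.
It bounds the KL divergence by a squared log ratio, splits off a ratio of partition functions, estimates the logarithm of that ratio from above and from below, and then squares the estimate.
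A second chain of lemmas controls the reward error.
Each of the two estimators built on a reward model then receives its own generalization bound and triangle inequality.
This raises a question:
\begin{center}
\fbox{\parbox{0.88\linewidth}{\itshape Do all three guarantees follow from one elementary bound, with no estimate of a partition function?}}
\end{center}
We show that they do.
The tools are classical, chiefly an inequality of Barron and Sheu~\cite{barron} and the square-root likelihood ratio argument~\cite{wong,zhang06}.
We prove everything that we use.
Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient.

\begin{table}[t]
\centering
\caption{The three guarantees and the steps that the new proof removes.}\label{tab:summary}
\smallskip
\small
\begin{tabular}{@{}p{0.23\linewidth}p{0.41\linewidth}p{0.29\linewidth}@{}}
\toprule
Estimator & Steps of \cite{yun} no longer needed & What replaces them\\
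\midrule
Preference MLE\newline (Thm.~\ref{thm:mle}) & Symmetrization lemma; squared probability error; log-ratio lemma; two-sided partition function estimates & Markov's inequality and two displays\\[3pt]
Preference distillation\newline (Thm.~\ref{thm:distill}) & Union bound over pairs of policies; triangle inequality & Equality of two likelihoods\\[3pt]
Reverse KL\newline (Thm.~\ref{thm:rkl}) & Generalization bound for the sup norm of log ratios; triangle inequality & Splitting the prompts into two sets\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
We recover the three bounds with the same dependence on sample size, confidence, class size and coverage, and under the same coverage condition.
Table~\ref{tab:summary} compares the proofs.
\begin{itemize}
\item \textbf{Preference MLE} (Section~\ref{sec:mle}): We bound the KL divergence before normalizing the policy, so the partition function can be discarded. The guarantee holds for every policy whose likelihood is at least that of $\pi^*$.
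\item \textbf{Preference distillation} (Section~\ref{sec:distill}): The distilled policy has exactly the likelihood of the reward model, so the first guarantee already covers it.
\item \textbf{Reverse KL} (Section~\ref{sec:rkl}): The learned policy equals the policy induced by the reward model outside an $O(1/n)$ fraction of prompts, and each remaining prompt costs at most $4R$.
\end{itemize}
The three theorems keep the numbers they have in \cite{yun}.
The complete proof is Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Policies and preferences.}
Prompts $x$ are drawn from a distribution $\cD$.
A policy $\pi$ assigns to each prompt a distribution $\pi(x)=\pi(\cdot\mid x)$ on a discrete response set $\cA$.
We abbreviate $\KL(\pi\Vert\pi'):=\EE_{x\sim\cD}[\KL(\pi(x)\Vert\pi'(x))]$, and $\EE_\pi$ denotes expectation over $x\sim\cD$ and $a\sim\pi(x)$.
Fix $\gamma>0$, let $\sigma(t)=1/(1+e^{-t})$, and put
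\begin{equation}\label{eq:model}
\PP_\pi(a\succ b\mid x):=\frac{\pi(a\mid x)^\gamma}{\pi(a\mid x)^\gamma+\pi(b\mid x)^\gamma}
=\sigma\Big(\gamma\ln\frac{\pi(a\mid x)}{\pi(b\mid x)}\Big).
\end{equation}
The dataset $D_n$ consists of $n$ i.i.d.\ triples $(x,a^+,a^-)$.
To generate one, draw $x\sim\cD$ and two independent responses $a,b\sim\mu(x)$ from a sampling policy $\mu$.
Then $(a^+,a^-)$ is $(a,b)$ with probability $\PP_{\pi^*}(a\succ b\mid x)$, and $(b,a)$ otherwise.

\paragraph{Theoretical setup.}
The centered reward of $\pi$ and its error are
\[
\bar R_\pi(x,a):=\gamma\ln\pi(a\mid x)-\EE_{b\sim\mu(x)}[\gamma\ln\pi(b\mid x)],
\qquad \Delta\bar R_\pi:=\bar R_\pi-\bar R_{\pi^*}.
\]
The following conditions are those of \cite{yun} and are in force throughout.

\begin{assumption}[Realizability]\label{as:real}
The policy class $\Pi$ is finite and contains $\pi^*$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bdd}
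For some $R>0$, every $\pi\in\Pi$ satisfies $|\bar R_\pi|\le\gamma R$ pointwise.
\end{assumption}

\begin{definition}[Generalized coverage coefficient~\cite{xie,agarwal}]\label{def:cov}
For $\Pi'\subseteq\Pi$, let $C_{\Pi'}$ be the least $C\ge0$ such that $\EE_{\pi^*}[(\Delta\bar R_\pi)^2]\le C\,\EE_{\mu}[(\Delta\bar R_\pi)^2]$ for all $\pi\in\Pi'$.
\end{definition}

We take coverage coefficients to be finite wherever they appear, since otherwise there is nothing to prove.
As in the theorems of \cite{yun}, the objectives carry no penalty toward a reference policy.
Ties between minimizers may be broken arbitrarily, and $\delta\in(0,1)$.
Our bounds use the constant
\[
K:=16\,e^{2R+4\gamma R}.
\]
In the usual range $\gamma\le1$ we have $K\le16e^{6R}$, which depends on $R$ alone.
The factor $e^{4\gamma R}$ is also present in the constant hidden in \cite{yun}, and Appendix~\ref{app:remarks} shows that exponential growth in $\gamma$ is unavoidable.

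\section{Preference Maximum Likelihood Estimation}\label{sec:mle}

The preference maximum likelihood estimate (PMLE) minimizes over $\Pi$ the loss
\begin{equation}\label{eq:pmle}
\Lmle(\pi):=-\frac1n\sum_{D_n}\ln\PP_\pi(a^+\succ a^-\mid x).
\end{equation}

\paragraph{Convergence guarantee.}
We state the bound for all policies that fit the data at least as well as the target, because the next two sections use it in that form.

\begin{theorem}\label{thm:mle}
Fix a nonempty $\Pi'\subseteq\Pi$.
With probability at least $1-\delta$, every $\pi\in\Pi'$ with $\Lmle(\pi)\le\Lmle(\pi^*)$ satisfies
\begin{equation}\label{eq:main}
\KL(\pi^*\Vert\pi)\le K\,\frac{C_{\Pi'}}{\gamma^2}\cdot\frac{\ln(|\Pi'|/\delta)}{n}.
\end{equation}
In particular, the PMLE satisfies \eqref{eq:main} with $\Pi'=\Pi$.
\end{theorem}

The proof is in Appendix~\ref{app:mle}.

\paragraph{Why does the partition function drop out?}
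Fix a prompt and write $\pi=\pi^*e^f/Z$, where $f=\Delta\bar R_\pi/\gamma$ and $Z$ normalizes.
Following Schulman~\cite{schulman}, Yun et al.\ express the KL divergence as the mean of $r-1-\ln r$ at the normalized ratio $r=e^f/Z$.
A quadratic bound then gives $(f-\ln Z)^2$, and $(\ln Z)^2$ must be estimated separately.
At the unnormalized ratio $r=e^f$, the same mean is
\[
\EE_{a\sim\pi^*(x)}[e^f-1-f]=\KL(\pi^*(x)\Vert\pi(x))+(Z-1-\ln Z).
\]
The last term is nonnegative whatever $Z$ is.
The quadratic bound now gives $f^2$, which is exactly what Definition~\ref{def:cov} controls.

\section{Preference Distillation}\label{sec:distill}

\paragraph{Reward model.}
The remaining estimators first choose, from a class $\cR$ of reward functions, a minimizer $\hat R$ of
$r\mapsto-\sum_{D_n}\ln\sigma(r(x,a^+)-r(x,a^-))$.
Each $r\in\cR$ induces the policy proportional to $e^{r(x,a)/\gamma}$.
Let $\cP$ be the class of these policies, let $C_\cR:=C_{\cP}$, and let $\tpi$ be the policy induced by $\hat R$.
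By \eqref{eq:model}, $\tpi$ minimizes $\Lmle$ over $\cP$.
This section and the next use the following condition.

\begin{assumption}\label{as:reward}
$\pi^*\in\cP\subseteq\Pi$.
\end{assumption}

Yun et al.\ list only the inclusion $\cP\subseteq\Pi$, but they use $\pi^*\in\cP$ when they apply their likelihood bound to $\cP$.
Both of the following theorems are false without it (Appendix~\ref{app:remarks}).

\paragraph{Convergence guarantee.}
The distillation estimate minimizes over $\Pi$ the loss
\begin{equation}\label{eq:distill}
\cL_{\mathsf{Distill}}(\pi):=\frac1n\sum_{D_n}\KL\big(\Bern(\PP_{\tpi}(a^+\succ a^-\mid x))\,\big\Vert\,\Bern(\PP_{\pi}(a^+\succ a^-\mid x))\big).
\end{equation}

\begin{theorem}\label{thm:distill}
With probability at least $1-\delta$, every minimizer $\hpi$ of $\cL_{\mathsf{Distill}}$ over $\Pi$ satisfies
\[
\KL(\pi^*\Vert\hpi)\le K\,\frac{C_{\Pi}}{\gamma^2}\cdot\frac{\ln(|\Pi|/\delta)}{n}.
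\]
\end{theorem}

The proof, in Appendix~\ref{app:distill}, shows that this holds on the very same event as the PMLE bound.
Remark~\ref{rem:fresh} covers distillation on a second dataset drawn from $\mu$.

\section{Reverse KL Minimization}\label{sec:rkl}

With $H$ denoting Shannon entropy, the reverse KL estimate minimizes over $\Pi$ the loss
\begin{equation}\label{eq:rkl}
\cL_{\mathsf{RKL}}(\pi):=\frac1n\sum_{(x,\cdot,\cdot)\in D_n}\Big(-\EE_{a\sim\pi(x)}[\hat R(x,a)]-\gamma H(\pi(x))\Big).
\end{equation}

\paragraph{Convergence guarantee.}
Here coverage is required only for the reward class.

\begin{theorem}\label{thm:rkl}
With probability at least $1-\delta$, every minimizer $\hpi$ of $\cL_{\mathsf{RKL}}$ over $\Pi$ satisfies
\[
\KL(\pi^*\Vert\hpi)\le 12R\,\frac{\ln(|\Pi|/\delta)}{n}+2K\,\frac{C_\cR}{\gamma^2}\cdot\frac{\ln(|\cR|/\delta)}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rkl}.

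\paragraph{Why is the first term free of coverage?}
On each training prompt, $\hpi$ reproduces the whole distribution $\tpi(x)$.
The first term pays only for the prompts on which the two differ, and the prompt distribution does not shift between training and evaluation.
Charging those prompts directly also makes the coefficient linear in $R$, whereas in \cite{yun} it is of order $e^{4R}$ for large $R$.

\section{Conclusion}

The three $O(1/n)$ guarantees of \cite{yun} follow from a union bound and one comparison between the KL divergence of policies and the Hellinger distance of the preference data they generate.
The shorter argument also gives the correct exponent $2R$ in the constant of Theorem~\ref{thm:mle} (Appendix~\ref{app:remarks}).
We have not optimized the exponent $4\gamma R$.
Nor have we treated the supplementary variant in the appendix of \cite{yun}, in which the distillation pairs come from a policy other than $\mu$.

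\begin{thebibliography}{99}

\bibitem{christiano} P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg and D.~Amodei. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.

\bibitem{rafailov} R.~Rafailov, A.~Sharma, E.~Mitchell, C.~D.~Manning, S.~Ermon and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem{yun} J.~Yun, J.~Kim, J.~Park, J.~Kim, J.~J.~Ryu, J.~Cho and K.-S.~Jun. Beyond RLHF: A unified theoretical framework of alignment. arXiv:2506.01523, 2025.

\bibitem{bt} R.~A.~Bradley and M.~E.~Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

\bibitem{barron} A.~R.~Barron and C.-H.~Sheu. Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics}, 19(3):1347--1369, 1991.

\bibitem{wong} W.~H.~Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2):339--362, 1995.

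\bibitem{zhang06} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\bibitem{xie} T.~Xie, C.-A.~Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem{agarwal} A.~Agarwal, C.~Dann and T.~V.~Marinov. Design considerations in offline preference-based RL. arXiv:2502.06861, 2025.

\bibitem{schulman} J.~Schulman. Approximating KL divergence. \url{http://joschu.net/blog/kl-approx.html}, 2020.

\bibitem{kim} J.~Kim, J.~Yun, J.~D.~Lee and K.-S.~Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

\bibitem{zhao} H.~Zhao, C.~Ye, Q.~Gu and T.~Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.

\bibitem{wu} D.~Wu, C.~Shi, J.~Yang and C.~Shen. Greedy sampling is provably efficient for RLHF. arXiv:2510.24700, 2025.

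\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem{dp3o} W.~Zhang, W.~Zhou, H.~Cai and Z.~Qi. Towards bridging the gap between offline and iterative alignment via preference distillation. arXiv:2609.06893, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Forward KL guarantees from preferences.}
Agarwal et al.~\cite[Theorem 3.6]{agarwal} bound the forward KL divergence by passing through the centered reward error and Definition~\ref{def:cov}.
Both \cite{yun} and the present paper follow that plan.
Agarwal et al.\ already apply the two scalar inequalities in \eqref{eq:upper} to the log-partition function.
They do so after separating it from the linear term that it would cancel, which costs a square root.
Yun et al.~\cite{yun} recover the rate $1/n$ but keep the separate estimate.
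Theirs is the closest work, and the only earlier proof of the three theorems that we know.
Kim et al.~\cite{kim} extend the distribution learning viewpoint to on-policy sampling.

\paragraph{Fast rates for KL-regularized objectives.}
Zhao et al.~\cite{zhao} prove $1/n$ rates for the KL-regularized value gap, which is a multiple of a reverse KL divergence; see also Wu et al.~\cite{wu}.
The mean value argument of \cite{zhao} yields a second moment under a policy lying between the estimate and the target.
Definition~\ref{def:cov} instead concerns the second moment under the target itself.

\paragraph{Classical ingredients.}
Inequality \eqref{eq:upper} is the upper bound in Lemma~1 of Barron and Sheu~\cite{barron}.
Lemma~\ref{lem:union} for square roots of likelihood ratios is the standard Hellinger analysis of maximum likelihood~\cite{wong,zhang06}, and for indicators it is the Occam bound~\cite{blumer}.
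Zhang et al.~\cite[Theorem 4.1]{dp3o} give a direct proof of the Hellinger bound for finite classes of preference models.
Their distillation bound concerns the preference loss and treats the teacher as fixed.
The observation that both second-stage objectives fit $\tpi$ exactly on the sample is due to \cite{yun}, as is the union bound over pairs of policies that we retain for reverse KL.
Our contribution is the shorter route through these ingredients, including the reduction of distillation to Theorem~\ref{thm:mle}.

\section{Additional Remarks on Constants and Assumptions}\label{app:remarks}

Nothing in this appendix is used in the proofs.
All examples have a single prompt.

\paragraph{Comparison of constants.}
In place of $K$, the proof of Theorem 4 in \cite{yun} ends with
\[
16\,\psi_R\,(2R^2e^{4R}+3)\,e^{4\gamma R},\qquad \psi_R:=\frac{e^{4R}-1-4R}{16R^2}.
\]
This is asymptotic to $2e^{8R+4\gamma R}$ as $R\to\infty$.
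It exceeds $K$ for every $R>0$, because $(k+1)(k+2)\le3\cdot2^k$ for all integers $k\ge0$, and so $e^{2R}\le3\psi_R$ by comparison of Taylor coefficients.

\paragraph{The exponent $2R$ is sharp.}
Take an integer $N\ge2$, and set $R=\ln N$, $\gamma=1/R$ and $n=N^2+1$.
On $\cA=\{0,\dots,N\}$ let $\mu=\pi^*\propto(1/N,1,\dots,1)$ and $\pi'\propto(N,1,\dots,1)$, and let $\Pi=\{\pi^*,\pi'\}$.
Assumption~\ref{as:bdd} holds, $C_\Pi=1$, and $\KL(\pi^*\Vert\pi')=\KL(\Bern(1/n)\Vert\Bern(1/2))>0.19$.
With probability $2(1-1/n)^{2n-1}\sigma(-1)\ge2(4/5)^{10}\sigma(-1)>1/20$, response $0$ is drawn exactly once and wins its comparison.
The PMLE is then $\pi'$.
Taking $\delta=1/20$ shows that any valid constant in \eqref{eq:main} is at least $0.19\,n/(R^2\ln40)\ge e^{2R}/(20R^2)$.
For these parameters, $K=16e^4e^{2R}$.

\paragraph{The constant must grow with $\gamma$.}
Let $\cA=\{1,2\}$, let $\mu$ be uniform, and let $\Pi=\{\pi^*,\pi'\}$ with $\pi^*\propto(e,e^{-1})$ and $\pi'\propto(e^2,e^{-2})$.
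For every $\gamma$ we may take $R=2$, and $C_\Pi=1$.
Let $\gamma\ge1$ and $n=\lfloor e^{2\gamma}\rfloor$.
With probability at least $1-ne^{-2\gamma}/2-2^{-n}\ge1/4$, the outcome $(a^+,a^-)=(1,2)$ occurs and the outcome $(2,1)$ does not.
If $\cP=\Pi$, all three estimators then return $\pi'$, whose error is a positive number independent of $\gamma$.
Taking $\delta=1/5$ shows that the constants in all three theorems must grow exponentially in $\gamma$.

\paragraph{The reward class must contain the target.}
In the last example, fix $\gamma$ and take $\cP=\{\pi'\}$.
Reverse KL minimization always returns $\pi'$, and distillation does so as soon as one pair of distinct responses has been drawn.
Neither error tends to zero as $n\to\infty$.

\section{Theoretical Guarantees}\label{app:proofs}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:union}
Let $z,z_1,\dots,z_n$ be i.i.d.\ and let $(w_j)_{j\in J}$ be a fixed finite family of bounded nonnegative functions.
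With probability at least $1-\delta$, every $j$ with $\prod_{i}w_j(z_i)\ge1$ satisfies $1-\EE[w_j(z)]\le\ln(|J|/\delta)/n$.
\end{lemma}

\begin{proof}
If $1-\EE[w_j]>\ln(|J|/\delta)/n$, then Markov's inequality gives
$\PP(\prod_iw_j(z_i)\ge1)\le(\EE[w_j])^n\le e^{-n(1-\EE[w_j])}<\delta/|J|$.
Sum over these $j$.
\end{proof}

For $\pi\in\Pi$ and one observation $(x,a^+,a^-)$, define
\[
w_\pi:=\sqrt{\frac{\PP_\pi(a^+\succ a^-\mid x)}{\PP_{\pi^*}(a^+\succ a^-\mid x)}},
\qquad h(\pi):=1-\EE[w_\pi].
\]

\begin{lemma}\label{lem:compare}
For every $\pi\in\Pi$ and every prompt $x$, we have $\KL(\pi^*(x)\Vert\pi(x))\le4R$.
If $\pi\in\Pi'\subseteq\Pi$, then also $\KL(\pi^*\Vert\pi)\le KC_{\Pi'}\,h(\pi)/\gamma^2$.
\end{lemma}

\begin{proof}
Let $f=\Delta\bar R_\pi/\gamma$, so that $|f|\le2R$ and $\pi(a\mid x)\propto\pi^*(a\mid x)e^{f(x,a)}$.
Fix $x$ and take expectations over $a\sim\pi^*(x)$.
By $\ln t\le t-1$ and Taylor's theorem,
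\begin{equation}\label{eq:upper}
\KL(\pi^*(x)\Vert\pi(x))=\ln\EE[e^f]-\EE[f]\le\EE[e^f-1-f]\le\tfrac12e^{2R}\EE[f^2].
\end{equation}
The equality in \eqref{eq:upper} gives the first claim.

Let $Q$ be the law of $(x,a,b)$ before labeling, and let $u_\pi:=\bar R_\pi(x,a)-\bar R_\pi(x,b)$.
Then $|u_\pi|\le2\gamma R$ and $\PP_\pi(a\succ b\mid x)=\sigma(u_\pi)$.
Exchanging $a$ and $b$ preserves $Q$ and turns $\sigma(u_\pi)$ into $1-\sigma(u_\pi)$.
Hence $\EE_Q[\sigma(u_\pi)]=\EE_Q[\sigma(u_{\pi^*})]=\frac12$, and $(x,a^+,a^-)$ has density $2\sigma(u_{\pi^*})$ with respect to $Q$.
Thus $\EE[w_\pi]=2\EE_Q\sqrt{\sigma(u_\pi)\sigma(u_{\pi^*})}$, and
\begin{equation}\label{eq:lower}
h(\pi)=\EE_Q\Big[\big(\sqrt{\sigma(u_\pi)}-\sqrt{\sigma(u_{\pi^*})}\big)^2\Big]
\ge\frac{e^{-4\gamma R}}{64}\EE_Q\big[(u_\pi-u_{\pi^*})^2\big]
=\frac{\gamma^2e^{-4\gamma R}}{32}\EE_\mu[f^2].
\end{equation}
The inequality is the mean value theorem with $(\sqrt\sigma)'(t)\ge\sigma'(t)/2\ge e^{-|t|}/8$.
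The last equality holds because $u_\pi-u_{\pi^*}=\gamma(f(x,a)-f(x,b))$, and given $x$ these two values of $f$ are i.i.d.\ with mean zero.

Average \eqref{eq:upper} over $x$, use $\EE_{\pi^*}[f^2]\le C_{\Pi'}\EE_\mu[f^2]$, and apply \eqref{eq:lower} to obtain the second claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:mle}}\label{app:mle}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
The condition $\Lmle(\pi)\le\Lmle(\pi^*)$ says that $\prod_{D_n}w_\pi\ge1$.
By Lemma~\ref{lem:union}, with probability at least $1-\delta$ every such $\pi\in\Pi'$ has $h(\pi)\le\ln(|\Pi'|/\delta)/n$, and Lemma~\ref{lem:compare} gives \eqref{eq:main}.
The PMLE meets the condition because $\pi^*\in\Pi$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:distill}}\label{app:distill}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
The summands of \eqref{eq:distill} are nonnegative and all vanish at $\tpi\in\Pi$, so they all vanish at $\hpi$.
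Thus $\hpi$ and $\tpi$ give the same probability to every observed preference, and
\[
\Lmle(\hpi)=\Lmle(\tpi)\le\Lmle(\pi^*),
\]
where the inequality uses $\pi^*\in\cP$.
Apply Theorem~\ref{thm:mle} with $\Pi'=\Pi$.
\end{proof}

\begin{remark}\label{rem:fresh}
Suppose that \eqref{eq:distill} is instead summed over a second sample of $n$ i.i.d.\ triples from $Q$, and that $|\Pi|\ge2$.
Then $u_{\hpi}=u_{\tpi}$ on that sample.
The first integrand in \eqref{eq:lower} lies in $[0,1]$, so $h(\hpi)\le h(\tpi)+Q(u_{\hpi}\ne u_{\tpi})$.
Apply Lemma~\ref{lem:union} at level $\delta/2$ to the functions $w_\pi$ on $D_n$, and to the indicators $\mathbf 1\{u_\pi=u_\rho\}$, $(\pi,\rho)\in\Pi^2$, on the second sample.
This gives $h(\hpi)\le5\ln(|\Pi|/\delta)/n$, so by Lemma~\ref{lem:compare}, Theorem~\ref{thm:distill} holds with $5K$ in place of $K$.
\end{remark}

\subsection{Proofs for Section~\ref{sec:rkl}}\label{app:rkl}

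\begin{proof}[Proof of Theorem~\ref{thm:rkl}]
We may assume $|\Pi|\ge2$.
Split the prompts according to whether $\hpi(x)=\tpi(x)$.
By the first claim of Lemma~\ref{lem:compare},
\begin{equation}\label{eq:split}
\KL(\pi^*\Vert\hpi)\le4R\,\PP_{x\sim\cD}\big(\hpi(x)\ne\tpi(x)\big)+\KL(\pi^*\Vert\tpi).
\end{equation}
Each summand of \eqref{eq:rkl} is $\gamma\KL(\pi(x)\Vert\tpi(x))$ plus a term that does not depend on $\pi$.
Since $\tpi\in\Pi$, it follows that $\hpi(x)=\tpi(x)$ on every training prompt.
Apply Lemma~\ref{lem:union} at level $\delta/2$ to the indicators $\mathbf 1\{\pi(x)=\rho(x)\}$, $(\pi,\rho)\in\Pi^2$.
It bounds the probability in \eqref{eq:split} by $\ln(2|\Pi|^2/\delta)/n\le3\ln(|\Pi|/\delta)/n$.

The last term of \eqref{eq:split} is zero if $|\cP|=1$.
Otherwise $\ln(2|\cP|/\delta)\le2\ln(|\cR|/\delta)$, and Theorem~\ref{thm:mle} with $\Pi'=\cP$ at level $\delta/2$ bounds that term by $2KC_\cR\ln(|\cR|/\delta)/(\gamma^2n)$.
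Both bounds hold together with probability at least $1-\delta$.
\end{proof}

\end{document}
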